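# Parameter Drift under Persistent Excitation in RISE-Like Adaptive Control, and Its Removal

Claude

*Autonomous unpublished manuscript*

**Abstract**—The parameter estimates produced by the robust integral of the sign of the error (RISE)-like update law of Patil, Sun, Bhasin and Dixon are analyzed for smooth, persistently exciting references. For an open and dense set of bounded parameter trajectories, every solution that tracks the reference returns to the boundary of the projection set at arbitrarily large times. For each such trajectory, tracking requires a signum gain that grows linearly with the projection radius, whatever the other gains are, and tracking is impossible without projection. A family of projection-free laws is then developed. A member of this family yields semi-global exponential tracking, for all parameters with given bounds on their first two derivatives, if and only if an explicit linear system is uniformly exponentially stable. In that case the signum gain depends on the parameters only through their rate of variation, and the parameters may be unbounded. Two such laws are given.

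## I. Introduction

An adaptive controller is expected to learn the uncertainty, so that its robust terms only have to cover what remains. For constant parameters, persistent excitation (PE) makes gradient estimates converge and prevents the drift that small disturbances can otherwise cause [1].

For time-varying parameters, time-varying learning rates [2] and dual adaptation [3] give ultimately bounded errors. The estimator in [4] admits unbounded parameters and converges exactly when they are affine in time. Congelation of variables [5] gives asymptotic regulation, with damping set by the range of the parameter variation. RISE controllers give asymptotic [6] and exponential [7], [8] tracking with a continuous input. Their signum gain must dominate the derivative of the uncertainty along the reference, and this derivative grows with the size of the parameters. Adaptation has been combined with RISE and with higher-order sliding modes to compensate constant parameters [9], [10].

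Patil, Sun, Bhasin and Dixon [11] obtain asymptotic tracking for bounded time-varying parameters by moving the signum term into the update law, where it is multiplied by a weighted pseudoinverse of the desired regressor. Their stated motivation is to avoid worst-case gains. The estimate is kept in a ball by projection, and identification is left for future work. The following question does not appear to have been studied: *where does this estimate go while the tracking is exact, and does it relieve the signum gain?*

A scalar example shows the mechanism. Let

$$\dot x=ax+d(t)+u, \tag{1}$$

with $a$ constant and reference $x_d$. With identity adaptation gain and inactive projection, the estimates in [11] satisfy $\dot{\hat a}=x_d\dot{\hat d}$. Exact tracking keeps $x_d\tilde a+\tilde d$ constant, where $\tilde a=a-\hat a$ and $\tilde d=d-\hat d$. Eliminating $\hat d$ gives

$$\frac{d}{dt}\left(\sqrt{1+x_d^2}\;\tilde a\right)=-\frac{x_d\,\dot d}{\sqrt{1+x_d^2}}. \tag{2}$$

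If $d$ is constant, a weighted estimation error is conserved, however rich the reference is. If $x_d=\sin t$ and $d=\epsilon\cos t$, the right-hand side has a positive mean for every $\epsilon>0$, and the error grows linearly. Here the excitation causes the drift.

Three results are proved, all for smooth PE references.

1. The drift is generic in every dimension. For each fixed drifting parameter trajectory, it forces the signum gain to grow linearly with the projection radius (Theorem 1).
2. For identity adaptation gain, an arbitrarily small disturbance can select the direction of the estimate. For periodic regressors, the exact slope of the required gain is obtained (Theorem 2).
3. For a projection-free family of laws, the right inverses of the regressor that can replace the pseudoinverse are characterized (Theorem 3). They give semi-global exponential tracking with a signum gain proportional to the bound on the parameter rate.

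The third result needs no bound on the parameters, unlike [5] and [11]. It requires PE, which those works do not, and a linear gain that depends on the initial errors.

Several ingredients are borrowed. The motion behind (2) is Kato's parallel transport [12]. A related effect is the failure of pseudoinverse control to return a redundant manipulator to its initial configuration [13]. Identification from an equivalent control goes back to Utkin [14], and the regressor derivative is used for adaptation in [9]. The proof of Theorem 3 uses the RISE Lyapunov construction of [6], [7] and a version of Perron's stability argument [15].

## II. Dynamic Model

The plant is that of [11],

$$\dot x=Y(x,t)\theta(t)+u,\qquad Y\triangleq\begin{bmatrix}Y_h(x,t)&I_n\end{bmatrix},\qquad \theta\triangleq\begin{bmatrix}\theta_f\\ d\end{bmatrix}. \tag{3}$$

Here $x,u\in\mathbb R^n$, the matrix $Y_h\in\mathbb R^{n\times m}$ is known, and the parameter $\theta_f(t)\in\mathbb R^m$ and disturbance $d(t)\in\mathbb R^n$ are unknown. Unmarked norms are Euclidean or spectral.

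**Assumption 1.** $\theta$ is $C^2$, with $\|\dot\theta\|\le\zeta_1$ and $\|\ddot\theta\|\le\zeta_2$ for constants $\zeta_1,\zeta_2>0$.

Let $\theta_*\triangleq\sup_t\|\theta(t)\|$, which may be infinite. Let $\mathcal P$ be the space of $C^2$ trajectories $\theta$ for which $\theta,\dot\theta,\ddot\theta$ are bounded, with the uniform $C^2$ norm.

## III. Control Design

### A. Control Objective

For a reference $x_d$ and a gain $\alpha>0$, define

$$e\triangleq x-x_d,\qquad r\triangleq\dot e+\alpha e,\qquad H(t)\triangleq Y_h(x_d(t),t),\qquad Y_d\triangleq\begin{bmatrix}H&I_n\end{bmatrix}.$$

Also let $y\triangleq Y_d\theta$ and $\bar Y\triangleq\sup_t\|Y_d\|$. The estimate is $\hat\theta$ and its error is $\tilde\theta\triangleq\theta-\hat\theta$. Their first $m$ components are $\hat\theta_f$ and $\tilde\theta_f$. A solution *tracks* if it exists on $[0,\infty)$ and $e(t)\to0$.

**Assumption 2.** $x_d$ and $Y_h$ are $C^3$. The derivatives of $x_d$ of orders zero to three are bounded. Those of $Y_h$ are bounded on bounded sets of $x$, uniformly in $t$.

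**Assumption 3 (PE).** There are $T,\kappa>0$ such that

$$\int_t^{t+T}Y_d^TY_d\,d\sigma\succeq\kappa I\qquad\text{for all }t\ge0. \tag{4}$$

Assumptions 2 and 3 are in force throughout.

### B. Control and Update Law Development

Let $K,\beta>0$. Let $s(t)\in\mathrm{SGN}(e(t))$ be measurable, where SGN is the componentwise signum with value $[-1,1]$ at zero. Solutions are locally absolutely continuous, and differential relations hold almost everywhere.

**Design 1 (the controller of [11]).** Let $\Gamma=\mathrm{diag}(\Gamma_1,\Gamma_2)$ be symmetric positive-definite, and let $W\triangleq Y_d\Gamma Y_d^T$. The controller is

$$u=-Y_d\hat\theta-\alpha e+\dot x_d+\mu, \tag{5}$$

$$\dot{\hat\theta}=\Gamma Y_d^TW^{-1}\beta s-\lambda\hat\theta,\qquad \dot\mu=-Kr-\lambda Y_d\hat\theta. \tag{6}$$

The estimate satisfies $\|\hat\theta\|\le\bar\theta$. The measurable multiplier $\lambda(t)\ge0$ vanishes whenever $\|\hat\theta\|<\bar\theta$. The projection in [11] removes the outward radial part of the update, so every Filippov solution of that controller has this form. The value $\bar\theta=\infty$ means that there is no projection. For Design 1 it is always assumed that $\theta_*<\infty$.

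**Design 2.** Let $G(t)\in\mathbb R^{m\times n}$ be $C^1$, with $G$ and $\dot G$ bounded. The controller is

$$u=-Y(x,t)\hat\theta-\alpha e+\dot x_d,\qquad \dot{\hat\theta}=R\,(\beta s+Kr),\qquad R\triangleq\begin{bmatrix}G\\ I_n-HG\end{bmatrix}. \tag{7}$$

Every right inverse of $Y_d$ has the form of $R$. The pseudoinverse in (6) corresponds to $G=G_0\triangleq\Gamma_1H^TW^{-1}$.

The input in (7) is continuous. It needs no measurement of $\dot x$, since $\int_0^t Rr\,d\sigma=[Re]_0^t+\int_0^t(\alpha R-\dot R)e\,d\sigma$. Because $r=Y\tilde\theta$, the closed loop is an upper semicontinuous differential inclusion with compact convex values. Hence solutions exist and can be continued while they remain bounded.

Below, $C$ denotes a positive constant that depends only on $H,T,\kappa$ and on $\Gamma$ or $G$. It may change from line to line. The symbol $o(1)$ refers to $t\to\infty$ along a fixed solution.

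To treat both designs together, define

- for Design 1, $\eta\triangleq Y_d\tilde\theta+\mu$ and $\Delta\triangleq(Y_h(x,t)-H)\theta_f$;
- for Design 2, $\eta\triangleq Y_d\tilde\theta$ and $\Delta\triangleq(Y_h(x,t)-H)\tilde\theta_f$.

In both cases, substitution gives

$$r=\eta+\Delta,\qquad \dot\eta=N-\beta s-Kr,\qquad N\triangleq\dot H\tilde\theta_f+Y_d\dot\theta=\dot y-\dot H\hat\theta_f. \tag{8}$$

Suppose that $e\equiv0$, $\theta$ is constant and there is no active projection. Then $\beta s=\dot H\tilde\theta_f$, so $\tilde\theta_f$ solves

$$\dot\xi=-G\dot H\xi, \tag{9}$$

with $G=G_0$ for Design 1.

Let $M\triangleq\Gamma_1^{-1}+H^T\Gamma_2^{-1}H$. Let $F$ be the fundamental matrix of (9) for $G=G_0$ with $F(0)=M(0)^{-1/2}$, and let $B\triangleq F^{-1}G_0$. Lemma 2 in the Appendix shows that $F,F^{-1},B,\dot B$ are bounded and that

$$F^TMF=I,\qquad \frac{d}{dt}F^{-1}=B\dot H,\qquad \dot B=F^T\dot H^TW^{-1}. \tag{10}$$

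The first identity generalizes the conservation law in (2). In the situation just described, Design 1 keeps $\tilde\theta_f^TM\tilde\theta_f$ constant.

For $\theta\in\mathcal P$ and $L>0$, define

$$J_L(\theta)\triangleq\limsup_{t\to\infty}\left\|\int_t^{t+L}B\dot y\,d\sigma\right\|. \tag{11}$$

The trajectory $\theta$ is called *resonant* if $\sup_LJ_L(\theta)=\infty$. This property does not involve $\alpha$, $K$, $\beta$ or $\bar\theta$.

## IV. Stability Analysis

**Theorem 1.** Consider Design 1.

(a) The resonant trajectories contain an open and dense subset of $\mathcal P$. For each constant $\theta_f$, there are disturbances $d$ of arbitrarily small $C^2$ norm that make $\theta$ resonant.

(b) Let $\theta$ be resonant and satisfy Assumption 1, and let $\alpha,K,\beta>0$ be arbitrary. If $\bar\theta=\infty$, no solution tracks. If $\bar\theta<\infty$, every solution that tracks has $\|\hat\theta(t)\|=\bar\theta$ at arbitrarily large times, and

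$$c_0(\beta+\zeta_1)\ \ge\ \limsup_{t\to\infty}\|\tilde\theta_f\|\ \ge\ \frac{\bar\theta}{\bar Y}-3\theta_*, \tag{12}$$

where $c_0>0$ depends only on $H,T,\kappa,\Gamma$.

*Proof:* (a) Let $\theta_f$ be constant, and let $d=d_b$ be the disturbance of Lemma 2, where $b\in\mathbb R^m$. By (10), $B\dot y=\frac{d}{dt}(F^{-1}\theta_f)+B\dot d_b$. Therefore

$$B\dot y=b+\dot\omega,\qquad \sup_t\|\omega\|\le C(\|\theta_f\|+\|b\|), \tag{13}$$

where $\omega\triangleq F^{-1}\theta_f+\int_0^tB\dot d_b\,d\sigma-bt$. This trajectory is resonant for $b\neq0$, and $\|d_b\|_{C^2}\le C\|b\|$.

The function $J\triangleq\limsup_{L\to\infty}J_L/L$ is a continuous seminorm on $\mathcal P$. By (13) it is not identically zero. Hence $\{J>0\}$ is open and dense, and all its elements are resonant.

(b) Consider a solution that tracks. Lemma 3 gives the first inequality in (12), and shows that $\eta,r\to0$. In particular, $q\triangleq F^{-1}\hat\theta_f$ satisfies $\|q\|\le\bar q$ for some $\bar q>0$.

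By (6), $\dot{\hat\theta}_f=G_0\beta s-\lambda\hat\theta_f$. Eliminating $\beta s$ with (8) and using (10) gives

$$\dot q+\lambda q=B(\dot y-\dot\eta-Kr). \tag{14}$$

Since $Y_d\hat\theta=y+\mu-\eta$, the second equation in (6) becomes

$$\dot\mu+\lambda\mu=\lambda(\eta-y)-Kr. \tag{15}$$

The estimate is recovered from

$$\hat\theta=Eq+\begin{bmatrix}0\\ y+\mu-\eta\end{bmatrix},\qquad E\triangleq\begin{bmatrix}I_m\\ -H\end{bmatrix}F. \tag{16}$$

Fix $L$ and integrate (14) over $[t,t+L]$. The term $B\dot\eta$ contributes $o(1)$ after integration by parts, so

$$\left\|\int_t^{t+L}B\dot y\,d\sigma\right\|\le\bar q\left(2+\int_t^{t+L}\lambda\,d\sigma\right)+o(1). \tag{17}$$

Given $\Lambda>0$, choose $L$ with $J_L(\theta)>\bar q(2+\Lambda)$. Then $\int_{t_j}^{t_j+L}\lambda\,d\sigma\ge\Lambda$ along a sequence $t_j\to\infty$. This is impossible if $\bar\theta=\infty$.

Now let $\bar\theta<\infty$, and let $\sigma_j$ be the last time in $[t_j,t_j+L]$ at which $\|\hat\theta\|=\bar\theta$. Then $\int_{t_j}^{\sigma_j}\lambda\,d\sigma\ge\Lambda$. The signal $\mu=Y_d\hat\theta-y+\eta$ is bounded, say by $\bar\mu$. Apply variation of constants to (15) on $[t_j,\sigma_j]$. The kernel $\lambda(\sigma)\exp(-\int_\sigma^{\sigma_j}\lambda)$ has integral at most one, so

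$$\|\mu(\sigma_j)\|\le\bar\mu\exp(-\Lambda)+\bar Y\theta_*+o(1).$$

Moreover, $\|Eq\|\le\sqrt{1+\|H\|^2}\,\|\hat\theta_f\|\le\bar Y\|\hat\theta_f\|$. Evaluating (16) at $\sigma_j$ therefore yields

$$\bar\theta\le\bar Y\|\hat\theta_f(\sigma_j)\|+2\bar Y\theta_*+\bar\mu\exp(-\Lambda)+o(1).$$

Letting $j\to\infty$ and then $\Lambda\to\infty$ gives $\limsup\|\hat\theta_f\|\ge\bar\theta/\bar Y-2\theta_*$, which proves (12). ∎

*Remark 1.* Theorem 1 does not contradict [11], whose sufficient gain condition also grows with $\bar\theta$. It shows that this growth cannot be removed by a better analysis or by larger linear gains. The lower bound in (12) is informative when $\bar\theta>3\bar Y\theta_*$. For every finite radius, the theorem also gives $\limsup\|\tilde\theta\|\ge\bar\theta-\theta_*$.

*Remark 2.* Periodic data are often resonant. If $H$ has period $p$, then $F(t+p)=F(t)Q$, where $Q$ is a rotation by (10). For odd $m$ there is a unit vector $a$ with $Qa=a$, and then $a^TB$ has period $p$. A $p$-periodic $\theta\in\mathcal P$ is thus resonant whenever $\int_0^pa^TB\dot y\,dt\neq0$. This linear functional is nonzero, since it equals $\int_0^p\|\dot B^Ta\|^2dt>0$ for $\theta_f=0$ and $d=-\dot B^Ta$.

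For $\Gamma=I$, the columns of $E$ are an orthonormal basis of $\ker Y_d$, and the limiting motion can be identified. Define

$$\Omega\triangleq\limsup_{t\to\infty}\ \max_i\sqrt{(\dot HM^{-1}\dot H^T)_{ii}}.$$

Since $FF^T=M^{-1}$, the maximum is the largest row norm of $\dot HF$. Lemma 1 then gives $\Omega>0$.

**Theorem 2.** Consider Design 1 with $\Gamma=I$, $\bar\theta<\infty$ and any $\alpha,K>0$.

(a) Let $\theta_f$ be constant, $a\in\mathbb R^m$ a unit vector, $\epsilon>0$, $d=d_{\epsilon a}$ and $\delta\triangleq\|\theta_f\|+\epsilon$. Every solution that tracks satisfies

$$\limsup_{t\to\infty}\|\hat\theta(t)-\bar\theta E(t)a\|\le C\delta. \tag{18}$$

For a suitable $a$, depending only on $H$, no solution tracks unless $\beta\ge\Omega\bar\theta-C\delta$.

(b) Let $H$ be periodic, and let $\theta$ satisfy Assumption 1 with $\theta_*<\bar\theta$. If $\beta\ge\Omega\bar\theta+C(\theta_*+\zeta_1)$, there is a solution with $\hat\theta(0)=\theta(0)$, $\mu(0)=0$ and $e\equiv0$. Hence the slope $\Omega$ in (a) is exact for periodic $H$.

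*Proof:* (a) By (13) and (17), there is $L$ such that $\int_t^{t+L}\lambda\,d\sigma\ge1$ for all large $t$. Variation of constants then shows that any solution of $\dot w+\lambda w=\lambda g_1+g_2$ with $g_2\to0$ satisfies $\limsup\|w\|\le\limsup\|g_1\|$. Applied to (15), this gives $\limsup\|\mu\|\le C\delta$.

Let $\rho\ge0$ solve $\dot\rho+\lambda\rho=\epsilon$ with $\rho(0)=0$, and set $w\triangleq q-\rho a-\omega+B\eta$. By (13) and (14),

$$\dot w+\lambda w=\lambda(B\eta-\omega)+\dot B\eta-KBr.$$

Hence $\limsup\|q-\rho a\|\le C\delta$. By (16), $\|\hat\theta-\rho Ea\|\le C\delta$ for all large $t$.

Since $\|Ea\|=1$, it follows that $\rho\le\bar\theta+C\delta$ for all large $t$. It also follows that $\rho\ge\bar\theta-C\delta$ at all late times of contact with the boundary. Contacts recur, and between them $\dot\rho=\epsilon>0$. Therefore $|\rho-\bar\theta|\le C\delta$ for all large $t$, which proves (18).

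By (8) and (18), $\limsup\|N+\bar\theta\dot HFa\|\le C\delta$. By compactness, some row of $\dot HF$ converges along a sequence $t_j\to\infty$ to $\Omega a^T$, for a unit vector $a$. For this $a$, Lemma 3 gives $\beta\ge\limsup\|N\|_\infty\ge\Omega\bar\theta-C\delta$.

(b) Let $\hat\theta$ solve the projected equation

$$\dot{\hat\theta}=Y_d^TW^{-1}(\dot y-\dot Y_d\hat\theta)-\lambda\hat\theta,\qquad\hat\theta(0)=\theta(0).$$

The vectors $\lambda\hat\theta$ form the normal cone of the ball. A Lipschitz vector field minus the normal cone of a closed convex set has an absolutely continuous solution from each point of the set [16, Ch. III], so such a $\hat\theta$ exists.

Set $x\triangleq x_d$ and $\mu\triangleq Y_d\hat\theta-y$. Then $\dot\mu=-\lambda Y_d\hat\theta=-\lambda(\mu+y)$ and $\mu(0)=0$, so $\|\mu\|\le\bar Y\theta_*$. By (16) with $\eta=0$, $\|q\|\le\bar\theta+2\bar Y\theta_*$.

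By periodicity, every row of $\dot HF$ has norm at most $\Omega$ at all times. Hence $N=\dot y-\dot HFq$ satisfies $\|N\|_\infty\le\Omega\bar\theta+C(\theta_*+\zeta_1)\le\beta$. Equations (3), (5) and (6) now hold with $s=N/\beta\in\mathrm{SGN}(0)$. ∎

The next theorem determines which right inverses avoid this behavior in Design 2.

**Theorem 3.** Consider Design 2.

(a) Suppose that (9) is uniformly exponentially stable (UES). There are constants $K_0,c_1>0$, depending only on $H$ and $G$, with the following property. For all

$$K\ge K_0,\qquad\beta\ge c_1\zeta_1,\qquad\varrho>0,$$

there is $\alpha_0$ such that, for all $\alpha\ge\alpha_0$ and every $\theta$ satisfying Assumption 1, bounded or not, every solution with $\|e(0)\|,\|\tilde\theta(0)\|\le\varrho$ exists on $[0,\infty)$ and has $e,\dot e\to0$ exponentially. Moreover,

$$\limsup_{t\to\infty}\|\tilde\theta\|\le C\limsup_{t\to\infty}\|\dot\theta\|. \tag{19}$$

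If $\theta$ is constant, $\tilde\theta\to0$ exponentially. If $\theta$ is bounded, so is $u$.

(b) Suppose that (9) is not UES. For all $\zeta_1,\zeta_2,\alpha,K,\beta>0$ and all initial values, there are a bounded $\theta$ satisfying Assumption 1 and a solution that does not track.

*Proof:* Let $\Phi$ be the transition matrix of (9), and now let $\xi\triangleq\tilde\theta_f-G\eta$. By (7) and (8), $\dot{\tilde\theta}_f=\dot\theta_f-G(N-\dot\eta)$. Hence

$$\dot\xi=-G\dot H\xi-(G\dot HG+\dot G)\eta+\dot\theta_f-GY_d\dot\theta. \tag{20}$$

(a) Constants $C'$ may also depend on $Y_h,x_d,K,\beta,\zeta_1,\zeta_2,\varrho$, but not on $\alpha$ or on the particular $\theta$.

*Step 1: boundedness.* Let $S(t)\triangleq\int_t^\infty\Phi(\sigma,t)^T\Phi(\sigma,t)\,d\sigma$ and $v\triangleq(\xi^TS\xi)^{1/2}$. Since (9) is UES with bounded coefficients, $v$ is uniformly equivalent to $\|\xi\|$. By (20) and (8), there are $k_1,k_2>0$, depending only on $H$ and $G$, such that

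$$\dot v\le-2k_1v+k_2(\|\eta\|+\|\dot\theta\|), \tag{21}$$

$$\frac{d}{dt}\|\eta\|\le-(K-k_2)\|\eta\|+k_2(v+\zeta_1+\beta)+K\|\Delta\|. \tag{22}$$

Take $K\ge\max\{2k_2,4k_1,4k_2^2/k_1\}$. Define $U\triangleq v+4k_2\|\eta\|/K$ and $w_0\triangleq\zeta_1+\beta/K$. Then

$$\dot U\le-k_1U+C(w_0+\|\Delta\|). \tag{23}$$

Let $U_0$ bound $U(0)+Cw_0/k_1$ for all the admitted initial errors. As long as $U\le U_0+1$ and $\|e\|\le\varrho+1$, the signals $\tilde\theta_f,\eta,r$ are bounded by $C'$, and $\|\Delta\|\le C'\|e\|$. The equation $\dot e=-\alpha e+r$ and (23) then give

$$\|e(t)\|\le\varrho\exp(-\alpha t)+\frac{C'}{\alpha},\qquad U(t)\le U_0+\frac{C'}{\alpha}.$$

For large $\alpha$, these bounds are strictly better than the assumed ones. They therefore hold for all time, and the solution exists on $[0,\infty)$.

*Step 2: the signum term eventually dominates.* Step 1 gives $\limsup\|\Delta\|\le C'/\alpha$. By (23) and then (22), both $\limsup v$ and $\limsup\|\eta\|$ are at most $Cw_0+C'/\alpha$. Since $N=\dot H(\xi+G\eta)+Y_d\dot\theta$,

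$$\limsup\|N\|\le k_3w_0+\frac{C'}{\alpha},$$

where $k_3$ depends only on $H$ and $G$. Require also $K\ge8k_3$, and set $c_1\triangleq8k_3$. Then $k_3w_0\le\beta/4$. For large $\alpha$, it follows that $\|N\|\le\beta/2$ after some time $t_1$.

*Step 3: exponential convergence.* By (8),

$$\ddot e=-(K+\alpha)\dot e-K\alpha e+N-\beta s+\dot\Delta.$$

Step 1 and (7) give $\|\dot{\tilde\theta}_f\|\le C'$. Assumptions 1 and 2 then give $\|\dot N\|\le C'$ and $\|\dot\Delta\|\le C'(\|e\|+\|\dot e\|)$. Choose $k\ge1$, independent of $\alpha$, such that $\|\dot N\|\le k\beta/4$. Define

$$V\triangleq\tfrac12\|\dot e\|^2+ke^T\dot e+\tfrac12\big(K\alpha+k(K+\alpha)\big)\|e\|^2+\beta\|e\|_1-N^Te.$$

For $\alpha>k$ and $t\ge t_1$, $V$ lies between positive multiples of $\|\dot e\|^2+\|e\|^2+\|e\|_1$. Almost everywhere, $\frac{d}{dt}\|e\|_1=s^T\dot e$. Hence, for $t\ge t_1$,

$$\begin{aligned}\dot V&=-(K+\alpha-k)\|\dot e\|^2-kK\alpha\|e\|^2-k(\beta\|e\|_1-N^Te)-\dot N^Te+(\dot e+ke)^T\dot\Delta\\&\le-(\alpha-C')\|\dot e\|^2-(kK\alpha-C')\|e\|^2-\tfrac{k\beta}{4}\|e\|_1.\end{aligned}$$

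For large $\alpha$, $V$ decays exponentially. So do $e$, $\dot e$, $\Delta$ and $\eta=r-\Delta$.

The claims about $\tilde\theta$ follow from (21), since $\tilde\theta_f=\xi+G\eta$ and the lower block of $\tilde\theta$ is $\eta-H\tilde\theta_f$. The claim about $u$ follows from $u=\dot x-Y\theta$.

(b) Fix $\Lambda\ge2$. Let $\bar A\triangleq\sup_t\|G\dot H\|$, $\Lambda_1\triangleq1+\bar A\Lambda$ and $L\triangleq2\Lambda\Lambda_1$. There are arbitrarily large $t$ for which

$$\int_{t-L}^t\|\Phi(t,\sigma)\|\,d\sigma>\Lambda. \tag{24}$$

Suppose otherwise. Since $\partial_\sigma\Phi=\Phi G\dot H$, it would follow that $\|\Phi(t,\sigma)\|\le\Lambda_1$ for all large $t$ and all $\sigma\in[t-L,t]$. Then, for all large $t$,

$$L\|\Phi(t,t-L)\|\le\int_{t-L}^t\|\Phi(t,\sigma)\|\,\|\Phi(\sigma,t-L)\|\,d\sigma\le\Lambda\Lambda_1=\frac L2,$$

and (9) would be UES.

Choose times $t_j\ge L$ that satisfy (24) and are more than $2L$ apart. Let $I_j\triangleq[t_j-L,t_j]$. For some coordinate vector $a_j$, the function $\psi_j(\sigma)\triangleq\Phi(t_j,\sigma)^Ta_j$ satisfies $\int_{I_j}\|\psi_j\|\ge\Lambda/m$.

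Let $\chi_j$ be a smooth cutoff with values in $[0,1]$, supported inside $I_j$, equal to one on $[t_j-L+1,t_j-1]$, and with $|\dot\chi_j|\le2$. Since $\|\dot\psi_j\|\le\bar A\|\psi_j\|$ and $L\ge4$,

$$\int_{I_j}\chi_j\|\psi_j\|\,d\sigma\ge\frac{\Lambda}{m(1+2\exp\bar A)}.$$

On $I_j$, set

$$\dot\theta_f=\pm\zeta\chi_j\frac{\psi_j}{\|\psi_j\|},\qquad\dot d=-H\dot\theta_f.$$

On the following interval, retrace this path by setting $\theta(t_j+\sigma)=\theta(t_j-\sigma)$ for $0\le\sigma\le L$. Elsewhere, keep $\theta=\theta(0)$. This trajectory is bounded. It satisfies Assumption 1 for a small $\zeta>0$ that does not depend on $\Lambda$.

Construct a solution interval by interval, choosing the sign on $I_j$ to agree with that of $\psi_j^T\xi$ at $t_j-L$. If the solution escapes in finite time, it does not track. Suppose that it tracks. Then $\eta\to0$ by Lemma 3. On $I_j$, $Y_d\dot\theta=0$ and $\|\psi_j\|\le\exp(\bar AL)$, so (20) gives

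$$\frac{d}{d\sigma}(\psi_j^T\xi)=\pm\zeta\chi_j\|\psi_j\|+o(1).$$

Integrating over $I_j$ yields $\limsup\|\tilde\theta_f\|\ge\zeta\Lambda/\big(m(1+2\exp\bar A)\big)$. For large $\Lambda$, this contradicts Lemma 3. ∎

By (10), the pseudoinverse $G_0$ falls under Theorem 3(b). The other differences between the two designs are therefore not enough to remove the defect.

**Corollary 1.** (a) System (9) is UES for $G=\gamma\dot H^T$, with any $\gamma>0$.

(b) Let $\nu>0$, and let $\Gamma(t)$ solve $\frac{d}{dt}\Gamma^{-1}=-\nu\Gamma^{-1}+Y_d^TY_d$ with $\Gamma(0)\succ0$. Then (9) is UES, with rate $\nu/2$, for $R=\Gamma Y_d^T(Y_d\Gamma Y_d^T)^{-1}$.

(c) Let $G=\mathcal G(H)$ be a $C^1$ function of the current regressor alone. If $H$ is periodic and (9) is UES, then (9) is exponentially unstable for the equally exciting regressor $H(-t)$. If $n=1$ and $Y_h$ does not depend on $t$, then (9) is not UES for any reference.

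*Proof:* (a) By Lemma 1,

$$\|\xi(t+T)\|^2=\|\xi(t)\|^2-2\gamma\int_t^{t+T}\|\dot H\xi\|^2d\sigma\le(1-2\gamma\kappa_G)\|\xi(t)\|^2.$$

(b) This $\Gamma$ is the usual least-squares gain with forgetting [1]. By (4), both $\Gamma$ and $\Gamma^{-1}$ are bounded, and hence so are $G$ and $\dot G$. The vector $\vartheta\triangleq(\xi,-H\xi)$ satisfies $Y_d\vartheta=0$ and $\dot\vartheta=-R\dot H\xi$. Since $\vartheta^T\Gamma^{-1}R=0$,

$$\frac{d}{dt}(\vartheta^T\Gamma^{-1}\vartheta)=-\nu\,\vartheta^T\Gamma^{-1}\vartheta.$$

(c) If $\xi(t)$ solves (9) for $H(t)$, then $\xi(-t)$ solves it for $H(-t)$. Reversal therefore inverts the Floquet multipliers.

For the second claim, let $\Psi(x)$ be a fundamental matrix of $\Psi'=-\mathcal G(Y_h)Y_h'\Psi$. Then $\Phi(t,0)=\Psi(x_d(t))\Psi(x_d(0))^{-1}$. This matrix has a bounded inverse, because $x_d$ is bounded. ∎

## V. Conclusion

Under persistent excitation, the RISE-like law of [11] conserves a weighted parameter error during exact tracking when the parameters are constant and the projection is inactive. For generic bounded parameter variations, tracking forces the estimate to the projection boundary, and the signum gain must grow with the radius. In the family (7), uniform exponential stability of (9) is exactly what is needed to avoid this. It yields semi-global exponential tracking with a signum gain set by the rate of variation, even for unbounded parameters. Measurement noise, partial excitation, and a version whose gain $\alpha$ is independent of the initial errors are not treated here.

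## Appendix

Fix a smooth function $\chi:\mathbb R\to[0,1]$ that is supported in $(0,3T)$ and equals one on $[T,2T]$. The first lemma uses the standard output-injection argument [1].

**Lemma 1.** For every bounded continuous $G$, there is $\kappa_G>0$ such that all solutions of (9) satisfy

$$\int_t^{t+T}\|\dot H\xi\|^2d\sigma\ge\kappa_G\|\xi(t)\|^2\qquad\text{for all }t\ge0.$$

*Proof:* Let $a\triangleq\xi(t)$, and denote the integral by $\mathcal I^2$. Applying (4) to the vector $(a,-H(t)a)$ gives

$$\kappa\|a\|^2\le\int_t^{t+T}\|(H(\sigma)-H(t))a\|^2d\sigma\le T^2\int_t^{t+T}\|\dot Ha\|^2d\sigma.$$

On this interval, (9) gives $\|\xi(\sigma)-a\|\le\sqrt T\,\mathcal I\sup\|G\|$. Hence the $L^2$ norm of $\dot Ha$ is at most $(1+T\sup\|\dot H\|\sup\|G\|)\,\mathcal I$, and the claim follows. ∎

**Lemma 2.** The identities (10) hold, and $F,F^{-1},B,\dot B$ are bounded. For each $b\in\mathbb R^m$, there is a $C^2$ disturbance $d_b$ such that

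$$\|d_b\|_{C^2}\le C\|b\|,\qquad\sup_t\left\|\int_0^tB\dot d_b\,d\sigma-bt\right\|\le C\|b\|.$$

*Proof:* Since $M\Gamma_1H^T=H^T\Gamma_2^{-1}W$, one has $MG_0=H^T\Gamma_2^{-1}$. Hence $\dot M=MG_0\dot H+(MG_0\dot H)^T$. It follows that $F^TMF$ is constant, and it equals $I$ at $t=0$. Because $M$ and $M^{-1}$ are bounded, so are $F$ and $F^{-1}=F^TM$.

The second identity in (10) follows from $\dot F=-G_0\dot HF$. For the third, $B=F^TH^T\Gamma_2^{-1}$ gives

$$\dot B=F^T\dot H^T(I-W^{-1}H\Gamma_1H^T)\Gamma_2^{-1}=F^T\dot H^TW^{-1}.$$

Thus $B$ is $C^3$, with bounded derivatives through order three.

For $k=0,1,\dots$, let $Q_k\triangleq\int\chi(t-3kT)\dot B\dot B^Tdt$. For each $a$, the function $Fa$ solves (9), and $\dot B^Ta=W^{-1}\dot HFa$. Lemma 1 therefore gives $\|Q_k^{-1}\|\le C$. On $[3kT,3(k+1)T]$, define

$$d_b(t)\triangleq-3T\chi(t-3kT)\,\dot B(t)^TQ_k^{-1}b.$$

Then $\|d_b\|_{C^2}\le C\|b\|$. Over each of these intervals, $\int B\dot d_b=-\int\dot Bd_b=3Tb$, which proves the last bound. ∎

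**Lemma 3.** Let Assumption 1 hold. For either design, every solution that tracks satisfies

$$\limsup\|\tilde\theta_f\|\le c_0(\beta+\zeta_1),\qquad\eta,r\to0,\qquad\limsup\|N\|_\infty\le\beta,$$

where $c_0$ depends only on $H,T,\kappa$ and on $\Gamma$ or $G$.

*Proof:* In Design 1, $\hat\theta^T\dot{\hat\theta}=0$ at almost every time at which $\lambda>0$. The projection therefore only removes a radial component, and $\|\dot{\hat\theta}\|\le C\beta$. In Design 2, integration by parts shows that the integral of $KGr$ over any subinterval of $[t,t+3T]$ is $o(1)$. In both cases, with $a\triangleq\tilde\theta_f(t)$ and $\sigma\in[t,t+3T]$,

$$\|\tilde\theta_f(\sigma)-a\|\le C(\beta+\zeta_1)+o(1),\qquad\|\Delta(\sigma)\|\le o(1)(1+\|a\|).$$

If $a\neq0$, let $\varphi(\sigma)\triangleq\chi(\sigma-t)\dot H(\sigma)a/\|a\|$. Lemma 1 with $G=0$, whose constant is denoted by $\kappa_0$, gives

$$\int\varphi^TN\,d\sigma\ge\kappa_0\|a\|-C(\beta+\zeta_1)-o(1).$$

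On the other hand, (8) and integration by parts give

$$\int\varphi^TN\,d\sigma=\int\Big(\beta\varphi^Ts+\big(\ddot\varphi-(K+\alpha)\dot\varphi+K\alpha\varphi\big)^Te+\dot\varphi^T\Delta\Big)d\sigma\le C\beta+o(1)(1+\|a\|).$$

Comparing the two bounds proves the first claim. It follows that $N$ is bounded and $\Delta\to0$.

The equation $\dot\eta=-K\eta+N-\beta s-K\Delta$ now shows that $\eta$ and $\dot\eta$ are bounded. For each $h>0$,

$$\int_t^{t+h}\eta\,d\sigma=e(t+h)-e(t)+\int_t^{t+h}(\alpha e-\Delta)\,d\sigma\to0.$$

Hence $\limsup\|\eta\|\le h\sup\|\dot\eta\|$ for every $h>0$, so $\eta\to0$ and $r\to0$.

Finally, $\dot N$ is bounded. Averaging $N=\beta s+Kr+\dot\eta$ over $[t,t+h]$ gives $\limsup\|N\|_\infty\le\beta+h\sup\|\dot N\|$. Letting $h\to0$ completes the proof. ∎
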